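\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{\underline{Theorem}}
\newtheorem{lemma}{\underline{Lemma}}
\newtheorem{proposition}{\underline{Proposition}}
\newtheorem{remark}{\underline{Remark}}
\newtheorem{example}{\underline{Example}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tL}{\tilde{\mathcal{L}}}
\newcommand{\w}{\boldsymbol{\omega}}
\newcommand{\tw}{\tilde{\boldsymbol{\omega}}}
\newcommand{\avg}{\frac{1}{K_s}\sum_{n\in\mathcal{N}_s}}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of a Corrected Convergence Bound for Parameter-efficient Federated Edge Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated edge learning (FEEL), convergence bounds guide the choice of clients and pruning ratios. Du \emph{et al.} recently stated such a bound for the average squared gradient of the test loss. However, their theorem is false as printed, so it admits no proof at full strength: it fails for one client with two data points. We therefore give a short proof of a corrected version. First, we compare the training and test gradients by one use of the Cauchy--Schwarz inequality. Then, we sum one descent inequality for the training loss. The resulting bound has the original form and leading term, while the other three coefficients change. It needs a learning rate below the inverse smoothness constant, and it needs the two gradient assumptions to cover the test data. The same argument proves the printed inequality, with its printed constants and any learning rate, when the train--test mismatch exceeds an explicit threshold. Counterexamples show that none of the three printed coefficients can be restored in general and that the added hypotheses cannot be dropped.
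\end{abstract}

\section{Introduction}
\subsection{Background}
In federated edge learning (FEEL), a server trains a model from gradients that clients compute on their own data \cite{McMahan}. To save energy and time, it selects some of the clients in each round and lets them work with pruned copies of the model. Both decisions affect the performance on unseen data, which makes a convergence bound for the \emph{test} loss desirable. Du \emph{et al.} \cite[Theorem~1]{Du} state such a bound and use it as the objective of a resource allocation problem.

\subsection{Related Works}
For the training loss, the standard analysis of non-convex stochastic gradient descent sums a one-step descent inequality \cite{GL}. Lin \emph{et al.} \cite[Theorem~4.2]{Lin} treat gradients evaluated at a pruned model on a single machine, and theirs is the closest valid result that we know. Ajalloeian and Stich \cite{AS} treat general biased gradients, and Liu \emph{et al.} \cite{Liu} combine pruning with device selection in FEEL. Our Proposition~\ref{prop} is a multi-client version of this known argument.

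To reach the test loss, \cite{Du} first derives a relative bound on the train--test gradient difference from Pinsker's inequality and a case distinction. It then tracks the generalization gap across rounds by a Taylor expansion, and inserts this recursion into a descent inequality for the test loss. We know of no other proof or correction of that theorem. We use two classical facts instead: the Hellinger distance controls differences of means of square-integrable functions \cite{Stuart}, and its square is at most the Kullback--Leibler (KL) divergence \cite[Section~2.4]{Tsybakov}. Both are reproved below.

\subsection{Motivations and Contributions}
A simpler proof of \cite[Theorem~1]{Du} has to deal with three invalid steps in the original. First, Lemma~1 there would make every stationary point of the training loss stationary for the test loss. Second, Appendix~C there bounds the second moment of the aggregated gradient by a quantity that bounds only its variance. Third, the same appendix multiplies $A^2/(2Z)$ by $2/\eta$ and obtains $\eta A^2/Z$ in place of $A^2/(\eta Z)$. The statement itself does not survive these errors. Our results are the following.
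\begin{itemize}
\item \textbf{Short proof of a corrected bound:} Theorem~\ref{thm}(a) has the same form in the selection variables and pruning ratios as the original. Its proof uses no recursion for the generalization gap, no smoothness of the test loss, and no result of \cite{Du}.
\item \textbf{Validity of the printed constants:} Theorem~\ref{thm}(b) and (c) give explicit conditions under which the printed inequality holds unchanged.
\item \textbf{Counterexamples:} We disprove the unrestricted statement and show why each of our changes is needed.
\end{itemize}

Section~\ref{sec:model} fixes the model, Section~\ref{sec:analysis} states the bounds, Section~\ref{sec:examples} gives the counterexamples, and Section~\ref{sec:end} concludes. The appendices contain the complete proof.

\section{System Model}\label{sec:model}
Client $n\in\{1,\dots,N\}$ holds a training set $\hat{\mathcal D}_n$ of size $\hat D_n$ and a test set $\tilde{\mathcal D}_n$ of size $\tilde D_n$, in which points may repeat. Their empirical distributions are $p_n$ and $q_n$. For a differentiable sample loss $l(\w;z)$ with $\w\in\mathbb R^M$, let
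\begin{align*}
\cL_n(\w)&=\sum\nolimits_z p_n(z)\,l(\w;z),\\
\tL_n(\w)&=\sum\nolimits_z q_n(z)\,l(\w;z).
\end{align*}
The average losses over the pooled training and test data are $\cL$ and $\tL$, and $\w^*$ is a minimizer of $\cL$.

\subsection{Parameter-efficient FEEL}
A schedule fixed in advance specifies, for each round $s=0,\dots,S$, indicators $a_n^{(s)}\in\{0,1\}$ and pruning ratios $\lambda_n^{(s)}$. The selected set $\mathcal N_s=\{n:a_n^{(s)}=1\}$ has size $K_s\ge1$.

Each selected client sets a fraction $\lambda_n^{(s)}$ of the weights of the current model $\w^{(s)}$ to zero, which gives $\tw_n^{(s)}$. It then draws fresh samples $z_{n,1},\dots,z_{n,Z}$ from $p_n$, independently across samples and clients. With learning rate $\eta>0$, the server computes
\begin{align}
G^{(s)}&=\avg\frac1Z\sum_{i=1}^Z\nabla l(\tw_n^{(s)};z_{n,i}),\label{eq:G}\\
\w^{(s+1)}&=\w^{(s)}-\eta G^{(s)}.\label{eq:update}
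\end{align}
The global pruned model is $\tw^{(s)}=\avg\tw_n^{(s)}$, and the quantity to be bounded is
\begin{align}
R\triangleq\frac1{S+1}\sum_{s=0}^S\E\Vert\nabla\tL(\tw^{(s)})\Vert^2.
\end{align}

\subsection{Generalization Statement and the Printed Bound}
Let $p_n'$ be the least positive value of $p_n$, and let $x_n=\sqrt{2D_{\rm KL}(p_n\Vert q_n)}$, with natural logarithms. The \emph{generalization statement} of \cite{Du} is
\begin{align}\label{eq:phi}
\phi_n=\frac{\hat D_n+\tilde D_n}{p_n'}\cdot\frac{x_n}{|1-\tilde D_nx_n|}.
\end{align}
In \cite{Du} the divergence is written as $\mathrm H-\mathrm I$, and Appendix~A there identifies the two. For $x_n=\infty$ we take the limit in \eqref{eq:phi}. If a selected client has $\phi_n=\infty$, the bounds that involve it are trivial.

Put $\Phi_s=\sum_na_n^{(s)}\phi_n$ and $\Lambda_s=\sum_na_n^{(s)}\lambda_n^{(s)}$, and define
\begin{align}
\theta(c_0,c_1,c_2)=\alpha+\sum_{s=0}^S\frac{c_0+c_1\Phi_s^2+c_2\Lambda_s}{K_s}.
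\end{align}
Theorem~1 of \cite{Du} asserts that Assumptions~\ref{as1}--\ref{as4} below imply
\begin{align}\label{eq:printed}
R\le\theta(\beta,\gamma_1,\gamma_2),
\end{align}
where
\begin{align*}
\alpha&=\frac{2(\cL(\w^{(0)})-\cL(\w^*))}{\eta(S+1)},&
\beta&=\frac{\eta^3A^2(L+1)}{Z(S+1)},\\
\gamma_1&=\frac{\eta A^2}{Z(S+1)},&
\gamma_2&=\frac{L^2B^2}{S+1}.
\end{align*}

\section{Convergence Analysis}\label{sec:analysis}
\subsection{Assumptions for Convergence Analysis}
We first write out the four assumptions of \cite{Du} in the present notation.

\begin{assumption}[Smoothness]\label{as1}
The gradients of $\cL$ and of every $\cL_n$ are $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Unbiased gradient]\label{as2}
For all $s$ and $\w$, we have $\avg\nabla\cL_n(\w)=\nabla\cL(\w)$.
\end{assumption}

\begin{assumption}[Bounded gradient and model]\label{as3}
For all $n$, $s$ and $\w$, we have $\sum_zp_n(z)\Vert\nabla l(\w;z)\Vert^2\le A^2$ and $\E\Vert\w^{(s)}\Vert^2\le B^2$.
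\end{assumption}

\begin{assumption}[Bounded pruning level]\label{as4}
For all $s$ and $n\in\mathcal N_s$, we have $\E\Vert\w^{(s)}-\tw_n^{(s)}\Vert^2\le\lambda_n^{(s)}\E\Vert\w^{(s)}\Vert^2$.
\end{assumption}

Assumption~\ref{as2} asks for unbiasedness only when all clients use the same model. In Assumption~\ref{as3}, $A^2$ bounds a single-sample gradient, which is how \cite[Appendix~C]{Du} uses it to obtain the factor $1/Z$. A bound $A^2$ on the mini-batch gradient alone gives a single-sample bound $ZA^2$. Our counterexamples satisfy both readings.

These assumptions do not control the test gradient, as Examples~\ref{ex3} and~\ref{ex4} will show. We therefore add one that is not in \cite{Du}.

\begin{assumption}[Test data]\label{as5}
The two gradient conditions also hold on the test data. That is, for all $n$, $s$ and $\w$,
\begin{gather*}
\avg\nabla\tL_n(\w)=\nabla\tL(\w),\\
\sum\nolimits_zq_n(z)\Vert\nabla l(\w;z)\Vert^2\le A^2.
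\end{gather*}
\end{assumption}

\subsection{Convergence Analysis Based on Training Loss Descent}
The test data enter only through the following comparison at a fixed model. It involves the constant
\begin{align}\label{eq:r}
r\triangleq\max_n\frac{2Zp_n'\tilde D_n}{\hat D_n+\tilde D_n}.
\end{align}
For instance, $r\le1$ if $Zp_n'\le1$ and $\tilde D_n\le\hat D_n$ for all $n$.

\begin{lemma}\label{lem}
Under Assumptions~\ref{as2}, \ref{as3} and~\ref{as5}, for all $s$ and $\w$,
\begin{align}
\Vert\nabla\tL(\w)\Vert^2\le\Vert\nabla\cL(\w)\Vert^2+\frac{2rA^2\Phi_s}{ZK_s}.
\end{align}

\textit{Proof:} See Appendix~\ref{app:lem}.
\end{lemma}

Next, we bound the training gradient in one round. Let $m^{(s)}=\avg\nabla\cL_n(\tw_n^{(s)})$. This is the conditional mean of $G^{(s)}$ given everything that precedes the sampling in round $s$.

\begin{proposition}\label{prop}
Under Assumptions~\ref{as1}--\ref{as4}, for every $t\in[0,1)$,
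\begin{align}
&\E\Vert\nabla\cL(\tw^{(s)})\Vert^2\le\frac2\eta\,\E\big[\cL(\w^{(s)})-\cL(\w^{(s+1)})\big]\nonumber\\
&\qquad\qquad\qquad\qquad+\frac{L^2B^2\Lambda_s}{(1-t)K_s}+V_s(t),
\end{align}
where $V_s(t)=\E\big[\eta L\Vert G^{(s)}\Vert^2-t\Vert m^{(s)}\Vert^2\big]$.

\textit{Proof:} See Appendix~\ref{app:prop}.
\end{proposition}

Adding the two estimates and summing over the rounds gives the main result.

\begin{theorem}\label{thm}
Let Assumptions~\ref{as1}--\ref{as5} hold.

(a) If $\eta L<1$, then
\begin{align}
R&\le\alpha+\frac1{S+1}\sum_{s=0}^S\bigg[\frac{A^2(\eta L+2r\Phi_s)}{ZK_s}+\frac{L^2B^2\Lambda_s}{(1-\eta L)K_s}\bigg]\label{eq:sharp}\\
&\le\theta\Big(\frac{\beta}{\eta^2},\ \frac{r^2\gamma_1}{\eta^2},\ \frac{\gamma_2}{1-\eta L}\Big).\label{eq:corrected}
\end{align}

(b) For any $\eta>0$, the printed bound \eqref{eq:printed} holds if $\Phi_s\ge2r/\eta+\sqrt{LZK_s}$ in every round.

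(c) For any $\eta>0$, it also holds if no local dataset has repeated points and every client has $\hat{\mathcal D}_n\ne\tilde{\mathcal D}_n$ and $\hat D_n\ge\max\{Z,1/\eta\}$.

\textit{Proof:} See Appendix~\ref{app:thm}.
\end{theorem}

\begin{remark}
With only its arithmetic slip repaired, the derivation in \cite{Du} would end at $\theta(\beta/\eta^2,\gamma_1/\eta^2,\gamma_2)$. For $r\le1$, \eqref{eq:corrected} is at least as strong as this, except for the factor $1/(1-\eta L)$ in the pruning term. That factor is the cost of giving up the estimate $\E\Vert G^{(s)}\Vert^2\le A^2/(ZK_s)$ used in \cite{Du}. If this estimate is imposed as a hypothesis, our proof with $t=0$ gives $R\le\theta(\beta/\eta^2,r^2\gamma_1/\eta^2,\gamma_2)$ for every $\eta>0$.
\end{remark}

\begin{remark}
The coefficients in \eqref{eq:corrected} do not depend on the schedule. Hence the resource allocation problem of \cite{Du} keeps its form, with new weights, on the schedules that satisfy the assumptions. Its objective can nevertheless be uninformative. In case (c), the printed bound holds because it exceeds the trivial bound $A^2$, and \eqref{eq:sharp} also exceeds $A^2$ when all $x_n\ge1$. For disjoint training and test data this is unavoidable, since the loss on the test points may be linear with slope $A$.
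\end{remark}

\section{Counterexamples}\label{sec:examples}
Let $\psi$ be the Huber function, with $\psi(y)=y^2/2$ for $|y|\le2$ and $\psi(y)=2|y|-2$ otherwise. In all five examples, $0<\eta<1$ and $S\ge1$.

In Examples~\ref{ex1}--\ref{ex4}, we take $M=1$, $l(\omega;z)=\psi(\omega-z)$, $\omega^{(0)}=0$, and no pruning, and every training set is $\{-1,1\}$. By induction, $\omega^{(s)}\in[-1,1]$ and
\begin{align}\label{eq:ar}
\omega^{(s+1)}=(1-\eta)\omega^{(s)}+\eta\xi_s,
\end{align}
where $\xi_s$ is the mean of $ZK_s$ independent uniform signs. Thus $\E\omega^{(s)}=0$ and $\alpha=0$, and Assumptions~\ref{as1}--\ref{as4} hold with $L=B=1$ and $A=2$. If the pooled test points lie in $[-1,1]$ and have mean $\mu$, then $\nabla\tL(\omega)=\omega-\mu$ on $[-1,1]$, so
\begin{align}\label{eq:exact}
R=\mu^2+\frac1{S+1}\sum_{s=0}^S\E(\omega^{(s)})^2.
\end{align}

\begin{example}[The coefficient $\beta$]\label{ex1}
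Let $N=Z=1$, with test set $\{-1,1\}$. Then Assumption~\ref{as5} holds, $\phi_1=0$, and \eqref{eq:printed} claims $R\le8\eta^3$. But \eqref{eq:ar} gives $\E(\omega^{(s)})^2\ge\eta^2$ for $s\ge1$, so $R\ge\eta^2/2$. Hence \eqref{eq:printed} is false for every $\eta<1/16$, including the value $\eta=0.01$ used in \cite{Du}.

With $N$ such clients, all selected, and any $Z$, \eqref{eq:ar} gives $R\to\eta/((2-\eta)ZN)$ as $S\to\infty$. The bound \eqref{eq:sharp} equals $4\eta/(ZN)$, so it has the right order.
\end{example}

\begin{example}[The coefficient $\gamma_1$]\label{ex2}
Let $N=1$, with test set $\{-1,\frac12,1\}$. Then Assumption~\ref{as5} holds, $x_1^2=2\ln\frac32$, and $\phi_1<6$. By \eqref{eq:exact}, $R\ge1/36$ for all $\eta$ and $Z$. However,
\begin{align*}
\theta(\beta/\eta^2,\gamma_1,\gamma_2)=(8+4\phi_1^2)\,\eta/Z
\end{align*}
tends to zero as $\eta\to0$. So $\gamma_1$ fails even after $\beta$ is repaired, and it would fail for any other finite value of $\phi_1$ determined by the data. Moreover, $\nabla\cL(0)=0\ne\nabla\tL(0)$, which contradicts \cite[Lemma~1]{Du}.
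\end{example}

\begin{example}[The test moment condition]\label{ex3}
In Example~\ref{ex2}, change the loss of the test-only point to $l(\omega;\frac12)=(\omega-c)^2/2$. All losses remain $1$-smooth, and $\nabla\tL(\omega)=\omega-c/3$ on $[-1,1]$. Thus $R\ge c^2/9$, while no parameter in \eqref{eq:printed} depends on $c$. Under Assumptions~\ref{as1}--\ref{as4} alone, therefore, no finite function of those parameters bounds $R$.
\end{example}

\begin{example}[The test unbiasedness condition]\label{ex4}
Take the client of Example~\ref{ex1} together with that of Example~\ref{ex2}, and always select only the former. All assumptions hold except the first condition of Assumption~\ref{as5}. Here $\mu=1/10$, so $R\ge1/100$. But $\Phi_s=0$, so \eqref{eq:corrected} equals $8\eta/Z$, which is smaller when $\eta<1/800$.
\end{example}

\begin{example}[The coefficient $\gamma_2$]\label{ex5}
Let $N=1$ and $M>16/\eta^2$. Let the training and test sets agree, and give every sample the loss $\sum_{j=1}^M\psi(\omega_j-1)$. Start from $(1,\dots,1)$, and in each round prune one weight of least magnitude. Then Assumption~\ref{as4}, which is the only property of pruning used in the analysis of \cite{Du}, holds with $\lambda_1^{(s)}=1/M$. Also $L=1$, $A^2=4M$, and $\alpha=\phi_1=0$.

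Write $e_j=\omega_j-1$ and $T=\sum_je_j$, and suppose that all $e_j\ge0$ and $T\le2$. One round adds $\eta$ to the pruned $e_j$, which is at most $T/2$, and multiplies the others by $1-\eta$. The new sum is at most $(1-\eta/2)T+\eta\le2$. So both conditions persist, and we may take $B^2=M+8$.

At the pruned model, the pruned coordinate has derivative $-1$. For $s\ge1$, some other coordinate has derivative $\max_je_j\ge\eta$. Therefore
\begin{align*}
R\ge1+\frac{\eta^2}{2}>1+\frac8M=\sum_{s=0}^S\frac{\gamma_2\Lambda_s}{K_s}.
\end{align*}
The term with coefficient $\beta/\eta^2$ contributes only $8M\eta/Z$. Hence, for large $Z$, \eqref{eq:corrected} fails if its last coefficient is replaced by $\gamma_2$.
\end{example}

Finally, Theorem~\ref{thm}(a) needs some limit on $\eta$ even without pruning. If every sample has the loss $\psi(\omega)$, and $\omega^{(0)}=1$ and $\eta=2$, then the iterates alternate between $1$ and $-1$. Thus $R=1$, while $\alpha+\eta LA^2/Z\to0$ as $S,Z\to\infty$. We do not claim that the threshold $\eta L<1$ or our numerical constants are optimal.

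\section{Conclusions}\label{sec:end}
The convergence bound of \cite{Du} is false in its stated generality. Once the gradient assumptions cover the test data, a bound of the same form follows from a comparison of gradients at a fixed model and a single descent inequality. The same two estimates recover the printed constants when the generalization statements are large. An informative bound for held-out data would need a further assumption that links the losses at different data points.

\appendices
\section{Proof of Lemma~\ref{lem}}\label{app:lem}
Fix $\w$ and omit it from the notation. By Jensen's inequality and Assumptions~\ref{as2}, \ref{as3} and~\ref{as5}, the vectors $\nabla\cL_n$, $\nabla\tL_n$, $\nabla\cL$ and $\nabla\tL$ have norm at most $A$. Since $1-y\le-\ln y$,
\begin{align*}
h_n^2&\triangleq\sum_z(\sqrt{p_n}-\sqrt{q_n})^2=2\sum_{z:\,p_n>0}p_n\Big(1-\sqrt{q_n/p_n}\Big)\\
&\le D_{\rm KL}(p_n\Vert q_n)\le x_n^2.
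\end{align*}
Factor $q_n-p_n=(\sqrt{q_n}-\sqrt{p_n})(\sqrt{q_n}+\sqrt{p_n})$. The Cauchy--Schwarz inequality gives
\begin{align*}
\Vert\nabla\tL_n-\nabla\cL_n\Vert\le h_n\Big(\sum_z2(p_n+q_n)\Vert\nabla l\Vert^2\Big)^{1/2}\le2Ax_n.
\end{align*}
The left side is also at most $2A$. Averaging over $\mathcal N_s$, we get
\begin{align}
\Vert\nabla\tL\Vert^2-\Vert\nabla\cL\Vert^2&\le2A\Vert\nabla\tL-\nabla\cL\Vert\nonumber\\
&\le\frac{4A^2}{K_s}\sum_{n\in\mathcal N_s}\min\{1,x_n\}.\label{eq:min}
\end{align}
As $|1-\tilde D_nx_n|\le\tilde D_n\max\{1,x_n\}$, definitions \eqref{eq:phi} and \eqref{eq:r} give $\min\{1,x_n\}\le r\phi_n/(2Z)$. Substituting this into \eqref{eq:min} proves the lemma.

\section{Proof of Proposition~\ref{prop}}\label{app:prop}
Drop the superscript $(s)$, and put $u=\nabla\cL(\w)$ and $v=\nabla\cL(\tw)$. By Assumption~\ref{as1} and \eqref{eq:update},
\begin{align*}
\cL(\w^{(s+1)})\le\cL(\w)-\eta\langle u,G\rangle+\tfrac12\eta^2L\Vert G\Vert^2.
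\end{align*}
Since $G$ has conditional mean $m$, this gives
\begin{align}\label{eq:descent}
2\E\langle u,m\rangle\le\frac2\eta\E\big[\cL(\w)-\cL(\w^{(s+1)})\big]+\eta L\,\E\Vert G\Vert^2.
\end{align}
To bound the left side from below, add the relations
\begin{align*}
2\langle v,m\rangle&=\Vert v\Vert^2+\Vert m\Vert^2-\Vert m-v\Vert^2,\\
2\langle u-v,m\rangle&\ge-(1-t)\Vert m\Vert^2-\frac{\Vert u-v\Vert^2}{1-t},
\end{align*}
the second of which is Young's inequality. As $1\le1/(1-t)$, we obtain
\begin{align}\label{eq:lower}
2\langle u,m\rangle\ge\Vert v\Vert^2+t\Vert m\Vert^2-\frac{\Vert u-v\Vert^2+\Vert m-v\Vert^2}{1-t}.
\end{align}
By Assumption~\ref{as2}, $m-v$ is the average of $\nabla\cL_n(\tw_n)-\nabla\cL_n(\tw)$ over $\mathcal N_s$. So Assumption~\ref{as1} and Jensen's inequality bound the numerator in \eqref{eq:lower} by
\begin{align*}
&L^2\Big(\Vert\w-\tw\Vert^2+\avg\Vert\tw_n-\tw\Vert^2\Big)\\
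&\qquad=\frac{L^2}{K_s}\sum_{n\in\mathcal N_s}\Vert\w-\tw_n\Vert^2,
\end{align*}
where equality holds because $\tw$ is the mean of the $\tw_n$. By Assumptions~\ref{as3} and~\ref{as4}, this has expectation at most $L^2B^2\Lambda_s/K_s$. Taking expectations in \eqref{eq:lower} and comparing with \eqref{eq:descent} proves the proposition.

\section{Proof of Theorem~\ref{thm}}\label{app:thm}
Apply Lemma~\ref{lem} at $\tw^{(s)}$, then apply Proposition~\ref{prop} and average over $s$. The losses telescope and $\cL\ge\cL(\w^*)$, so
\begin{align}\label{eq:master}
R\le\alpha+\frac1{S+1}\sum_{s=0}^S\bigg[V_s(t)+\frac{2rA^2\Phi_s}{ZK_s}+\frac{L^2B^2\Lambda_s}{(1-t)K_s}\bigg].
\end{align}

(a) Take $t=\eta L$. By \eqref{eq:G}, $G^{(s)}$ is an average of $ZK_s$ conditionally independent vectors, each with second moment at most $A^2$. Hence
\begin{align*}
V_s(\eta L)=\eta L\,\E\Vert G^{(s)}-m^{(s)}\Vert^2\le\frac{\eta LA^2}{ZK_s},
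\end{align*}
which proves \eqref{eq:sharp}. Then $2r\Phi_s\le\eta+r^2\Phi_s^2/\eta$ gives \eqref{eq:corrected}.

(b) Take $t=0$, so that $V_s(0)\le\eta LA^2$ by Jensen's inequality. The hypothesis gives $\Phi_s(\Phi_s-2r/\eta)\ge LZK_s$, and therefore
\begin{align*}
\eta LA^2+\frac{2rA^2\Phi_s}{ZK_s}\le\frac{\eta A^2\Phi_s^2}{ZK_s}.
\end{align*}
Thus \eqref{eq:master} yields $R\le\theta(0,\gamma_1,\gamma_2)$, which implies \eqref{eq:printed}.

(c) If $\hat{\mathcal D}_n\not\subseteq\tilde{\mathcal D}_n$, then $x_n=\infty$. Otherwise $\tilde D_n\ge\hat D_n+1$, and $x_n^2=2\ln(\tilde D_n/\hat D_n)\ge2/\tilde D_n$. In both cases $\tilde D_nx_n>1$, so \eqref{eq:phi} gives
\begin{align*}
\phi_n\ge1/p_n'=\hat D_n\ge\max\{Z,1/\eta\}.
\end{align*}
Hence $\eta\Phi_s^2\ge ZK_s$ and $\theta(\beta,\gamma_1,\gamma_2)\ge A^2$. Finally, $R\le A^2$ by Assumption~\ref{as5}.

\begin{thebibliography}{9}
\bibitem{McMahan}
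H.~B. McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.

\bibitem{Du}
X.~Du, Z.~Lyu, X.~Cao, C.~Wen, S.~Cui, and J.~Xu, ``Closing the generalization gap in parameter-efficient federated edge learning,'' arXiv:2511.23282, Nov. 2025.

\bibitem{GL}
S.~Ghadimi and G.~Lan, ``Stochastic first- and zeroth-order methods for nonconvex stochastic programming,'' \emph{SIAM J. Optim.}, vol.~23, no.~4, pp.~2341--2368, 2013.

\bibitem{Lin}
T.~Lin, S.~U. Stich, L.~Barba, D.~Dmitriev, and M.~Jaggi, ``Dynamic model pruning with feedback,'' in \emph{Proc. ICLR}, 2020, arXiv:2006.07253.

\bibitem{AS}
A.~Ajalloeian and S.~U. Stich, ``On the convergence of SGD with biased gradients,'' arXiv:2008.00051, 2020.

\bibitem{Liu}
S.~Liu, G.~Yu, R.~Yin, J.~Yuan, L.~Shen, and C.~Liu, ``Joint model pruning and device selection for communication-efficient federated edge learning,'' \emph{IEEE Trans. Commun.}, vol.~70, no.~1, 2022.

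\bibitem{Stuart}
A.~M. Stuart, ``Inverse problems: A Bayesian perspective,'' \emph{Acta Numerica}, vol.~19, pp.~451--559, 2010.

\bibitem{Tsybakov}
A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\end{document}
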